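\documentclass[a4paper,notitlepage,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,top=2.5cm,right=3cm,bottom=3.3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\Fib}{\mathrm{Fib}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Stein's Paradox over Wireless Sensor Networks\\ with Finite Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The communication that a sensor network needs in order to outperform its isolated nodes uniformly over all signals is investigated. Each node measures its own signal, measurements at different nodes are independent, and no relation among the signals is assumed. With Gaussian noise and real-valued packets, the James--Stein estimator gives such a uniform gain. It is shown that finitely many bits and private randomness never do: over a finite horizon, admissible local filters remain admissible in the network, for arbitrary noise laws, additive costs, topologies and packet losses. The number of bits is then determined for a fixed number $N\ge3$ of Gaussian measurements of known variance and a lossless broadcast channel. A fixed gain at one signal, below the largest James--Stein gain, with a loss of at most $\varepsilon$ at all signals, takes $(1+o(1))\log_2\ln\ln(1/\varepsilon)$ bits. A uniform gain with packets of variable length takes $(1+o(1))\log_2\ln\ln\omega$ bits on measurements of size at most $\omega$. If the nodes share a continuous random variable, one bit per node is enough. An explicit estimator of this kind is designed for Gaussian noise and single-hop networks with independent packet losses of known probabilities. As the network grows, it approaches the error per node of the best linear shrinkage.
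\end{abstract}

\section{Introduction}

The nodes of a wireless sensor network (WSN) spend energy on communication to obtain better estimates than they could compute alone. The improvement usually rests on an assumption about the signals. In the filter of Fischione, Speranzon, Johansson and Sangiovanni-Vincentelli~\cite{FSJS}, all nodes observe the same signal and no model of its dynamics is used. Those authors note that removing the bias for every signal leads to a filter that ignores earlier estimates. They therefore accept a bias in exchange for a lower variance. This pays when the signal is slow, and it can increase the mean square error otherwise. A designer who knows nothing about the signals would prefer a \emph{uniform gain}: the total error of the network should never exceed that of the isolated nodes, and it should sometimes be smaller.

Stein's paradox says that a uniform gain can exist even when the nodes measure unrelated quantities. A single Gaussian measurement cannot be uniformly improved as an estimate of its mean, but three or more can be improved jointly~\cite{Stein56,JS61}. The improved estimator requires the nodes to exchange real numbers. A WSN exchanges short packets and loses some of them. One might expect fine quantization to preserve a small uniform gain.

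In this paper we show that this expectation is wrong, and we determine what is needed instead. In contrast to~\cite{FSJS}, each node has its own signal and no relation among the signals is assumed. Measurements at different nodes are independent. There are three results.
\begin{enumerate}
\item If each node has an admissible local filter, then no protocol with finitely many bits and private randomness has a uniform gain (Theorem~\ref{thm:finite}). This holds for arbitrary estimation problems with a finite horizon and additive costs.
\item For a fixed number $N\ge 3$ of Gaussian measurements and a lossless broadcast channel, the number of bits needed is a triple logarithm, with leading constant one (Theorem~\ref{thm:bits}). Its argument is the inverse of the tolerated loss when the packets have bounded length, and the size of the measurements when no loss is tolerated.
\item With Gaussian noise and a shared continuous random variable, one bit per node gives a uniform gain over a lossy single-hop network (Theorem~\ref{thm:onebit}). In large networks the error per node is close to that of the best linear shrinkage. Used recursively, the estimator tracks slow signals and is better than the raw measurements for all signals (Corollary~\ref{cor:track}).
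\end{enumerate}

\subsection{Related Work}

The closest earlier results known to us are due to Gutmann. He showed that Stein's paradox cannot occur when the sample spaces are finite~\cite{GutA}, or when each problem may use only the data of the preceding ones~\cite{GutB}. In Theorem~\ref{thm:finite} the sample spaces are arbitrary, each node keeps its own data at full precision, and information flows in all directions. Finite sample spaces are a special case, since the nodes can then broadcast all their data. Brown~\cite{Brown} related admissibility without communication constraints to the recurrence of diffusions. A centralized James--Stein filter was developed by Manton, Krishnamurthy and Poor~\cite{MKP}, and Corollary~\ref{cor:track} uses their idea of shrinking toward a prediction.

Estimation under bit constraints has been studied widely, e.g.,~\cite{Luo,GMN,XR,ZL}. That literature mainly bounds the worst-case or the Bayes risk. We compare two risk functions at every point of an unbounded parameter set, and this also changes the role of shared randomness. For bounded-error computation on finite inputs, shared randomness can be removed at a small cost in bits~\cite{Newman}. Here no fixed number of bits can replace it.

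Several of our tools are classical: the rectangle property of protocols~\cite{KN}, Blyth's method of diffuse priors~\cite{Blyth}, and Stein's risk identity~\cite{Stein81}. The one-bit estimator borrows bounded corrections from~\cite{EM,Stein81} and Gaussian scale mixtures from~\cite{Straw}. As in~\cite{FSJS}, packet losses enter its analysis through a negative moment of the neighborhood size~\cite{CS}.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:finite} treats finite packets, and Section~\ref{sec:bits} determines the number of bits for Gaussian noise. The one-bit estimator is designed in Section~\ref{sec:design} and analyzed in Section~\ref{sec:perf}. Section~\ref{sec:concl} concludes the paper.

\subsection{Notation}

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The indicator of $A$ is $\ind_A$, and $a_+=\max(a,0)$. The vector $d$ without its $i$-th entry is $d_{-i}$, the $i$-th unit vector is $\mathbf e_i$, and $\succeq$ is the element-wise order. We write $\E_d$ for the expectation when the signal is $d$. The Fibonacci numbers are $\Fib_1=\Fib_2=1$, $\Fib_3=2$, and so on. All decision rules are measurable.

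\section{Problem Formulation}\label{sec:problem}

Consider $N$ nodes and the time steps $t=1,\dots,T$. Node $i$ has an unknown signal $d_i$ in an arbitrary set $\cD_i$, for instance a set of trajectories. It takes measurements $u_i=(u_i(1),\dots,u_i(T))$, whose law depends only on $d_i$, and it has a private random variable $\xi_i$. Every $d\in\cD_1\times\dots\times\cD_N$ is possible. The state of the channel over the whole horizon is a random variable $\phi$. We assume that $u_1,\dots,u_N,\xi_1,\dots,\xi_N,\phi$ are independent, and that the laws of the $\xi_i$ and of $\phi$ do not depend on $d$.

In a \emph{finite protocol}, each time step contains a fixed finite number of slots. In each slot every node sends one symbol and then receives one symbol, both from finite alphabets. The list of the symbols that a node has sent and received so far is its \emph{record}. The symbol sent by node $i$ is a function of its record, its measurements so far and $\xi_i$. The symbol it receives is a function of $\phi$ and of all symbols sent so far in the network. A received symbol may list the packets of several neighbors. The model thus covers any topology, correlated and bursty packet losses, collisions, acknowledgments and fusion centers. It also covers shared random variables with finitely many values, since the channel can deliver them.

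At the end of step $t$, node $i$ computes an estimate $x_i(t)$ from its record, its measurements so far and $\xi_i$. It incurs a cost $\ell_{i,t}(d_i,x_i(t))\ge0$. The \emph{risk} of the network is
\[
R(d)=\sum_{i=1}^N\sum_{t=1}^T\E_d\,\ell_{i,t}(d_i,x_i(t))\,.
\]
A rule \emph{dominates} another if its risk is nowhere larger and somewhere smaller. A \emph{local filter} is a causal, possibly randomized rule for one node that uses no communication. It is \emph{admissible} if no local filter dominates it. As a benchmark we fix local filters $x_i^0$ with finite risks $R_i^0(d_i)$, and put $R^0(d)=\sum_iR_i^0(d_i)$. Any randomness used by $x_i^0$ is included in $\xi_i$.

The \emph{Gaussian model} is the case $T=1$, $\cD_i=\R$, with squared error cost and
\[
u=d+v\,,\qquad v\sim\mathcal N(0,I)\,.
\]
A common known variance other than one is handled by scaling. The benchmark is the unbiased estimator $x^0=u$, whose risk is $N$ and whose components are admissible~\cite{Blyth}. For $N\ge3$ the James--Stein estimator is $u-J(u)$, with $J(u)=(N-2)u/\|u\|^2$. Its risk satisfies $R_{\JS}(d)<N$ and $R_{\JS}(0)=2$~\cite{JS61}.

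We use Stein's identity~\cite{Stein81} in the following form. If each component $H_i(u)$ is bounded, and Lipschitz in $u_i$ uniformly in the other variables, then
\begin{equation}\label{eq:stein}
\E_d\|u-H(u)-d\|^2=N+\E_d\,S[H](u)\,,\qquad S[H]=\sum_{i=1}^N\Big(H_i^2-2\frac{\partial H_i}{\partial u_i}\Big)\,.
\end{equation}
The identity holds for each component separately, by integration by parts in $u_i$. No regularity in the other variables is needed. Notice that $S$ is convex in $H$ and that $S[0]=0$.

\section{Estimation with Finite Packets}\label{sec:finite}

In this section we show that finite protocols preserve admissibility.

\begin{theorem}\label{thm:finite}
Suppose that every local filter $x_i^0$ is admissible. If a finite protocol satisfies $R(d^*)<R^0(d^*)$ for some $d^*$, then $R(d)>R^0(d)$ for some other $d$.
\end{theorem}

The proof needs two lemmas. The first separates each node from the rest of the network.

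\begin{lemma}\label{lem:rect}
Consider a finite protocol whose risk is finite everywhere. There are disjoint finite sets $\cA_1,\dots,\cA_N$ such that
\begin{equation}\label{eq:rect}
R(d)-R^0(d)=\sum_{i=1}^N\sum_{a\in\cA_i}e_a(d_i)\,W_a(d_{-i})\,.
\end{equation}
For $a\in\cA_i$, the function $W_a$ has values in $[0,1]$ and is not identically zero, $e_a$ is finite, and $R_i^0+e_a$ is the risk of a local filter.
\end{lemma}

\begin{proof}
Let $a=(i,t,\tau)$, where $\tau$ is a possible record of node $i$ at the end of step $t$. Let $A_a$ be the event that node $i$, when fed the incoming symbols of $\tau$, sends the outgoing symbols of $\tau$. Let $C_a$ be the event that the rest of the network, when fed the outgoing symbols of $\tau$, delivers the incoming symbols of $\tau$. By induction on the slots, the actual record equals $\tau$ exactly on $A_a\cap C_a$. On this event $x_i(t)$ equals a function $x_a$ of $u_i(1),\dots,u_i(t),\xi_i$.

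The event $A_a$ depends on the same variables as $x_a$, whereas $C_a$ depends only on $\phi$ and $(u_j,\xi_j)_{j\ne i}$. Independence gives~\eqref{eq:rect} with
\[
W_a=\Pr(C_a)\,,\qquad e_a(d_i)=\E_{d_i}\Big[\ind_{A_a}\big(\ell_{i,t}(d_i,x_a)-\ell_{i,t}(d_i,x_i^0(t))\big)\Big]\,,
\]
where we omit the indices with $W_a\equiv0$. For a remaining index, fix $d_{-i}$ with $W_a(d_{-i})>0$. Since $R$ is finite and the costs are nonnegative, $e_a(d_i)$ is finite for every $d_i$. Finally, consider the rule that outputs $x_a$ at time $t$ if $A_a$ occurs, and follows $x_i^0$ in all other cases. It is a local filter with risk $R_i^0+e_a$.
\end{proof}

An admissible filter need not be optimal under any prior. The second lemma shows that it is optimal under some prior once only finitely many competitors are considered.

\begin{lemma}\label{lem:prior}
Let $e:\cD\to\R^n$ be any function on any set. Suppose that there is no $\lambda\succeq0$ such that $\lambda^Te\le0$ on $\cD$ with strict inequality at some point. Then for every $d^*\in\cD$ there is a finitely supported probability $\pi$ on $\cD$ with $\pi(d^*)>0$ and $\int e\,d\pi\succeq0$.
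\end{lemma}

\begin{proof}
Let $C$ be the convex hull of $e(\cD)$. We use~\cite[Theorem~20.2]{Rock}: if a nonempty polyhedron does not meet the relative interior of a nonempty convex set $C$, then some hyperplane separates them and does not contain $C$.

Suppose that the nonnegative orthant does not meet the relative interior of $C$. Then there are $\lambda$ and $c$ such that $\lambda^Ty\ge c$ on the orthant, $\lambda^Te\le c$ on $\cD$, and $\lambda^Te<c$ at some point. The first property forces $\lambda\succeq0$ and $c\le0$, which contradicts the hypothesis.

Hence some $y\succeq0$ lies in the relative interior of $C$. The segment from $e(d^*)$ to $y$ extends beyond $y$ within $C$, so $y=\alpha e(d^*)+(1-\alpha)y'$ with $\alpha\in(0,1)$ and $y'\in C$. Writing $y'$ as a finite convex combination of values of $e$ gives $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Suppose that $R\le R^0$ everywhere, so that Lemma~\ref{lem:rect} applies. A random choice among local filters is a local filter. By admissibility, the vector $(e_a)_{a\in\cA_i}$ therefore satisfies the hypothesis of Lemma~\ref{lem:prior}. Let $\pi_i$ be the resulting prior, with $\pi_i(d_i^*)>0$, and let $\pi$ be the product of the $\pi_i$. By~\eqref{eq:rect},
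\[
\int(R-R^0)\,d\pi=\sum_{i=1}^N\sum_{a\in\cA_i}\Big(\int e_a\,d\pi_i\Big)\Big(\int W_a\,d\pi\Big)\ge0\,.
\]
But $R-R^0$ is nonpositive, and it is negative at $d^*$, which has positive mass. This is a contradiction.
\end{proof}

\begin{example}
Let $u_i(t)=d_i(t)+v_i(t)$, with independent standard Gaussian noise, arbitrary trajectories and squared error cost. Let each node run a Kalman filter for some proper Gaussian prior on its trajectory. Up to null sets, this filter is the only local filter that minimizes the prior average of the risk, so it is admissible. However badly the priors are tuned, every finite protocol that lowers the total error for some signals raises it for others.
\end{example}

\begin{remark}
The theorem uses the fact that every combination of signals is possible. It does not apply when the nodes are known to measure a common signal, as in~\cite{FSJS}. It shows that, with independent measurements, a uniform gain from a finite protocol needs some such assumption linking the signals.
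\end{remark}

\section{Computation of the Number of Bits}\label{sec:bits}

We now consider the Gaussian model. Theorem~\ref{thm:finite} leaves two options that do not use shared randomness: to tolerate a small loss, or to let the packet length depend on the measurements.

In a \emph{broadcast protocol} the nodes send one bit at a time, and all nodes hear every bit. The bits already sent determine who speaks next and when the protocol stops. Each bit may also depend on the measurement and the private randomness of the speaker. A broadcast protocol that never sends more than $B$ bits is a finite protocol with at most $2^B$ possible records per node. Put
\[
\Lambda(s)=\log_2\ln\ln s\,.
\]

\begin{theorem}\label{thm:bits}
Consider the Gaussian model with fixed $N\ge3$.
\begin{itemize}
\item[(i)] Fix $0<\gamma<N-2$. Let $B(\varepsilon)$ be the least worst-case number of bits of a broadcast protocol with $R(d^*)\le N-\gamma$ for some $d^*$ and $R(d)\le N+\varepsilon$ for all $d$. As $\varepsilon\to0$,
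\[
\Lambda(1/\varepsilon)-O(1)\le B(\varepsilon)\le\Lambda(1/\varepsilon)+O\big(\sqrt{\Lambda(1/\varepsilon)}\big)\,.
\]
\item[(ii)] Every broadcast protocol of variable length that dominates $u$ sends at least $\Lambda(\omega)-O(1)$ bits in the worst case over $\|u\|_\infty\le\omega$ and the private randomness, as $\omega\to\infty$. Some dominating protocol sends at most $\Lambda(\omega)+O(\sqrt{\Lambda(\omega)})$ bits whenever $\|u\|_\infty\le\omega$.
\end{itemize}
For every fixed $\eta>0$, both upper bounds are attained by deterministic protocols that also satisfy $R\le R_{\JS}+\eta$ everywhere. The implied constants may depend on $N$, $\gamma$ and $\eta$, and in the lower bound of (ii) on the protocol.
\end{theorem}

We first prove a lower bound for all finite protocols. We then design an estimator and distribute its computation.

\subsection{Lower Bound}

\begin{proposition}\label{prop:lower}
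In the Gaussian model, consider a finite protocol with at most $M$ possible records per node. If $R(d^*)\le N-\gamma$ for some $d^*$ and $\gamma>0$, and $R\le N+\varepsilon$ everywhere, then
\[
\varepsilon\ge\big(2^{2N+9}N^2M/\gamma^2\big)^{-(2N+1)^{NM}}\,.
\]
\end{proposition}

\begin{proof}
By translation we may take $d^*=0$. The sum~\eqref{eq:rect} has at most $n=NM$ terms. For $a\in\cA_i$ put $g_a=\ind_{A_a}(x_a-u_i)$. Then
\begin{equation}\label{eq:ga}
e_a(\theta)=\E_\theta\big[g_a^2+2g_a(u_i-\theta)\big]\,,\qquad
\E_d\|x-u\|^2=\sum_i\sum_{a\in\cA_i}\E_{d_i}[g_a^2]\,W_a(d_{-i})\,.
\end{equation}
Since $\E_d\|x-u\|^2\le2R(d)+2N$ and $W_a\not\equiv0$, each $\E_\theta g_a^2$ is bounded in $\theta$.

For $L\ge1$ let $\pi_L(\theta)=e^{-|\theta|/L}$ and $\mu_L=\varphi*\pi_L$, where $\varphi$ is the standard normal density. Both have mass $2L$, and $|\mu_L'|\le\mu_L/L$. Define
\[
F_a(L)=\int\E_\theta[g_a^2]\,\pi_L(\theta)\,d\theta=\int\E[g_a^2\mid u_i=y]\,\mu_L(y)\,dy\,,
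\]
which is finite and nondecreasing in $L$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\[
\Big|\int\E_\theta[g_a(u_i-\theta)]\,\pi_L(\theta)\,d\theta\Big|
=\Big|\int\E[g_a\mid u_i=y]\,\mu_L'(y)\,dy\Big|\le\sqrt{2F_a(L)/L}\,.
\]
Therefore
\begin{equation}\label{eq:deficit}
\int e_a\pi_L\ge\tfrac12F_a(L)-D_a(L)\,,\qquad D_a(L)=\sqrt{8F_a(L)/L}-\tfrac12F_a(L)\,.
\end{equation}
If $LF_a(L)\ge32$, then $D_a(L')\le0$ for all $L'\ge L$.

Let $\Pi_L$ be the measure with density $\prod_j\pi_L(d_j)$, of mass $Z=(2L)^N$. Jensen's inequality gives $\mu_L(y)\ge e^{-|y|-1}\ge\varphi(y)/2$. The gain at the origin gives
\[
\gamma\le-2\E_0[(x-u)^Tu]\le2\big(N\,\E_0\|x-u\|^2\big)^{1/2}\,.
\]
The conditional law of $x$ given $u$ does not depend on $d$. Hence
\[
\int\E_d\|x-u\|^2\,d\Pi_L\ge2^{-N}\E_0\|x-u\|^2\ge c\,,\qquad c=\frac{\gamma^2}{2^{N+2}N}<1\,.
\]
Now integrate~\eqref{eq:rect} against $\Pi_L$. The integral of each $W_a$ over its $N-1$ variables is at most $Z$. By~\eqref{eq:ga} and~\eqref{eq:deficit},
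\[
\varepsilon Z\ge\frac c2-Z\sum_aD_a(L)_+\,.
\]
Call $L$ \emph{good} if $D_a(L)\le c/(4nZ)$ for all $a$. A good $L$ gives $\varepsilon\ge c/(4Z)$.

Consider the increasing sequence $L_0=1$, $L_{k+1}=(64nZ_k/c)^2$, where $Z_k=(2L_k)^N$. If index $a$ prevents $L_k$ from being good, then $F_a(L_k)\ge c^2/(128n^2Z_k^2)$, so that $L_{k+1}F_a(L_{k+1})\ge32$. This index cannot prevent any later term from being good. Thus one of $L_0,\dots,L_n$ is good.

Put $Y_k=128nZ_k/c$. Then $Z_{k+1}\le Y_k^{2N}$, and so $Y_{k+1}\le Y_k^{2N+1}$. We conclude that $\varepsilon\ge1/Y_n\ge Y_0^{-(2N+1)^n}$, where $Y_0=2^{2N+9}N^2M/\gamma^2$.
\end{proof}

\subsection{Design of the Estimator}

One node can gain on a short interval at the price of a smaller loss spread over a long interval. We let the nodes take turns, so that each cancels the loss left by the previous one. With at least three nodes the remaining loss decreases doubly exponentially in the number of turns.

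For $s'\ge2s>0$, let $f_{s,s'}$ be the odd continuous function that rises linearly from $0$ to $1/s'$ on $[0,s]$, falls linearly to $0$ on $[s,s']$, and vanishes afterwards. Direct computation gives
\begin{equation}\label{eq:tent}
f_{s,s'}^2-2f_{s,s'}'\le
\begin{cases}
-1/(ss')&\text{on }|y|<s\,,\\
5/(s')^2&\text{on }s<|y|<s'\,.
\end{cases}
\end{equation}
Fix $s_0\ge1$ and define the thresholds
\begin{equation}\label{eq:thresholds}
s_k=s_0\quad(k\le0)\,,\qquad s_1=1000\,s_0\,,\qquad s_{k+1}=\frac{s_k^2}{10\,s_{k+1-N}}\quad(k\ge1)\,.
\end{equation}
Let $i(k)\in\{1,\dots,N\}$ be congruent to $k$ modulo $N$, and define the boxes
\[
\cB_k=\{u\in\R^N:\ |u_{i(l)}|\le s_l\ \text{ for }k-N<l\le k\}\,,\qquad k\ge0\,.
\]
Thus $\cB_0=[-s_0,s_0]^N$, and $\cB_k$ differs from $\cB_{k-1}$ only in coordinate $i(k)$. Put
\[
H^{(k)}(u)=f_{s_{k-N},s_k}(u_{i(k)})\,\ind_{\cB_k}(u)\,\mathbf e_{i(k)}\,,\qquad H^{\le K}=\sum_{k=1}^K2^{-k}H^{(k)}\,.
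\]

\begin{lemma}\label{lem:cascade}
Let $N\ge3$. Then $s_k\ge10^{1+\Fib_k}s_{k-1}$ for $k\ge1$. For $K\ge1$, identity~\eqref{eq:stein} applies to $H^{\le K}$, we have $\|H^{\le K}\|\le1$, and almost everywhere
\[
S[H^{\le K}]\le-\frac{\ind_{\cB_0}}{2000\,s_0^2}+10^{-\Fib_K}\,.
\]
\end{lemma}

\begin{proof}
Let $l_k=\log_{10}(s_k/s_{k-1})$. Then $l_k=0$ for $k\le0$, $l_1=3$, and
\[
l_{k+1}=l_k+\dots+l_{k+2-N}-1\qquad(k\ge1)\,.
\]
In particular $l_2=2$. The sum has $N-1\ge2$ terms, so induction gives $l_k\ge1+\Fib_k$.

The function $f_{s_{k-N},s_k}$ vanishes for $|u_{i(k)}|\ge s_k$. Hence the indicator in $H^{(k)}$ restricts only the other coordinates, and $H^{(k)}$ is Lipschitz in $u_{i(k)}$ and bounded by one. By~\eqref{eq:tent},
\[
S[H^{(k)}]\le-\frac{\ind_{\cB_{k-1}}}{s_{k-N}s_k}+\frac{5\,\ind_{\cB_k}}{s_k^2}\,.
\]
Convexity gives $S[H^{\le K}]\le\sum_{k\le K}2^{-k}S[H^{(k)}]$. By~\eqref{eq:thresholds}, the positive term of index $k$ in this sum cancels the negative term of index $k+1$. The terms left are $-\ind_{\cB_0}/(2s_0s_1)$ and $5\cdot2^{-K}s_K^{-2}\ind_{\cB_K}\le10^{-\Fib_K}$.
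\end{proof}

The gain on $\cB_0$ is small, but it pays for truncating and quantizing the James--Stein estimator.

\begin{proposition}\label{prop:upper}
Let $N\ge3$ and $\eta>0$. There are $s_0\ge1$ and a quantizer $Q$ with finitely many levels such that, for every $K\in\{1,2,\dots,\infty\}$, some estimator satisfies
\[
R(d)\le\min\{R_{\JS}(d)+\eta,\ N+10^{-\Fib_K}\}\qquad\text{for all }d\,,
\]
where $10^{-\Fib_\infty}=0$. Its $i$-th component is a function of $u_i$, of $Q(u_1),\dots,Q(u_N)$, and of $\min\{\kappa,K+1\}$, where $\kappa=\min\{k\ge0:u\in\cB_k\}$.
\end{proposition}

\begin{proof}
Let $\chi$ be a smooth nonincreasing function, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $\nu\in(0,1)$ and $z=\|u\|^2$ put
\[
\alpha(z)=\frac{N-2}{(\nu+z)(1+\nu z)^{1/8}}\,,\qquad G(u)=\alpha(z)\,\chi(z/s_0^2)\,u\,.
\]
We have $z\alpha\le N-2$ and $-z\alpha'/\alpha\le9/8$. Hence $z\alpha^2-2N\alpha-4z\alpha'\le(5/2-N)\alpha<0$. Since $\chi^2\le\chi$,
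\[
S[G]\le\chi\,(z\alpha^2-2N\alpha-4z\alpha')-4\alpha\frac{z}{s_0^2}\chi'\le2\,\alpha(s_0^2/4)\sup|\chi'|\,.
\]
For fixed $\nu$ the last expression is $O(s_0^{-9/4})$. Choose $s_0\ge1/\nu$ so large that it is at most $\nu/(4000s_0^2)$.

Let $Q$ round to the nearest point of a uniform grid on $[-s_0,s_0]$ that includes the endpoints. Let $G_i^Q(u)$ be $G_i$ evaluated at $u_i$ and at $Q(u_j)$, $j\ne i$. The field $G$ is smooth and supported in the interior of $\cB_0$. Thus $G^Q$ vanishes outside $\cB_0$, and $G^Q\to G$ and $S[G^Q]\to S[G]$ uniformly as the grid is refined. Choose the grid so that
\[
\|G^Q-G\|\le\nu\,,\qquad S[G^Q]\le\frac{\nu\,\ind_{\cB_0}}{2000\,s_0^2}\,.
\]

The estimator is
\[
x=u-(1-\nu)G^Q(u)-\nu H^{\le K}(u)\,.
\]
It has the stated dependence on $u$, because the boxes are nested. For finite $K$, convexity of $S$, Lemma~\ref{lem:cascade} and~\eqref{eq:stein} give $R\le N+10^{-\Fib_K}$. The case $K=\infty$ follows because $H^{\le K}$ converges uniformly.

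It remains to choose $\nu$. We have $\|G\|\le\|J\|$, and $G\to J$ uniformly on compact subsets of $\R^N\setminus\{0\}$ as $\nu\to0$. The function $\|J\|^2$ is locally integrable and vanishes at infinity, and the density of $u$ is bounded uniformly in $d$. Hence $\sup_d\E_d\|J\|^2<\infty$ and $\sup_d\E_d\|G-J\|^2\to0$. It follows that $\E_d\|x-(u-J(u))\|^2\to0$ uniformly in $d$ and $K$. Since $R_{\JS}\le N$, we obtain $R\le R_{\JS}+\eta$ for small $\nu$.
\end{proof}

\subsection{Distribution of the Computation}

Let $\kappa_j$ be the first $k$ for which $u_j$ lies in the $j$-th side of $\cB_k$. Node $j$ knows $\kappa_j$, and $\kappa=\max_j\kappa_j$. A maximum can be computed with hardly more bits than it takes to write it down. Protocols of this kind are known, see~\cite{BBNS}, and we include a simple one.

\begin{lemma}\label{lem:max}
For fixed $N$, a deterministic broadcast protocol computes the maximum of $N$ integers of $b$ bits, one at each node, with $b+O(\sqrt b)$ bits.
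\end{lemma}

\begin{proof}
Split the integers into blocks of at most $h=\lceil\sqrt b\rceil$ bits, and start from the most significant block. Initially all nodes are candidates. In each round the first candidate broadcasts its current block. Every candidate answers with two bits, which say whether its own block is smaller, equal or larger. If some block is larger, only the nodes with a larger block remain candidates, and the round is repeated. Otherwise the broadcast block belongs to the maximum, the nodes with a smaller block drop out, and the next block is treated. Each repetition removes a node. There are thus at most $b/h+N$ rounds, each of at most $h+2N$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
We start with the upper bounds. Reduce $\eta$ so that $\eta<1$ and, in (i), $\eta\le N-2-\gamma$. The estimators of Proposition~\ref{prop:upper} then have the required gain at $d=0$. Broadcasting the values $Q(u_j)$ takes $O(1)$ bits.

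For (i), take $K=O(\ln\ln(1/\varepsilon))$ with $10^{-\Fib_K}\le\varepsilon$. The numbers $\min\{\kappa_j,K+1\}$ have at most $\Lambda(1/\varepsilon)+O(1)$ bits, and Lemma~\ref{lem:max} applies. For (ii), take $K=\infty$. By Lemma~\ref{lem:cascade}, $\|u\|_\infty\le\omega$ implies $\kappa=O(\ln\ln\omega)$. Each node first announces the binary length of $\kappa_j$ in a prefix code, using $O(\ln\Lambda(\omega))$ bits. The nodes then run the protocol of Lemma~\ref{lem:max}.

For the lower bound in (i), Proposition~\ref{prop:lower} gives $\ln\ln(1/\varepsilon)\le CM$, with $M=2^{B(\varepsilon)}$ and $C$ depending only on $N$ and $\gamma$.

For the lower bound in (ii), consider a protocol with $R\le N$ and $R(d^*)<N$ that sends at most $B$ bits whenever $\|u\|_\infty\le\omega$. We modify it as follows. Node $j$ first broadcasts a bit that equals one with probability $(1-|u_j|/\omega)_+$. If all these bits are one, the original protocol is run. Otherwise the estimate is $u$. The modified protocol never sends more than $B+N$ bits.

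Put $X(u)=\prod_j(1-|u_j|/\omega)_+$ and $g=x-u$, where $x$ is the original estimate. Since $|X(u)-X(d)|\le\sum_j|v_j|/\omega$, the modified risk $\tilde R$ satisfies
\begin{align*}
\tilde R(d)-N&=\E_d\big[X(u)(\|g\|^2+2g^Tv)\big]\\
&\le X(d)\,(R(d)-N)+\frac1\omega\sum_j\E_d\big[|v_j|\,(2\|g\|^2+\|v\|^2)\big]\,.
\end{align*}
We have $\E_d\|g\|^2\le4N$ for every $d$. Moreover $|v_j|\le e^{v_j}+e^{-v_j}$, and $\E_d[e^{\pm v_j}\|g\|^2]=\sqrt e\;\E_{d\pm\mathbf e_j}\|g\|^2$. The last sum is therefore at most a constant $C'$ that depends only on $N$. Thus $\tilde R\le N+C'/\omega$, while the gain at $d^*$ is at least half the original one for large $\omega$. Proposition~\ref{prop:lower} gives $B+N\ge\Lambda(\omega/C')-O(1)$.
\end{proof}

\begin{remark}
The order of magnitude is the same for one round of lossy broadcasts. Suppose that each packet reaches each node independently with probability $p>0$. Let node $j$ send $Q(u_j)$ and $\min\{\kappa_j,K+1\}$, and let a node correct its measurement only if it receives all packets. This multiplies $R-N$ by $p^{N-1}$. Conversely, one round of $b$-bit packets gives at most $(2^b+1)^N$ records per node. For fixed $N$, $p$ and $0<\gamma<p^{N-1}(N-2)$, the necessary packet length is thus of order $\ln\ln\ln(1/\varepsilon)$.
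\end{remark}

\section{Distributed One-Bit Estimator}\label{sec:design}

We keep the Gaussian model, but now let the nodes share a continuous random variable that is independent of the measurements and of the channel.

The network is single-hop. For each receiver $i$, the packets of the nodes $j\ne i$ arrive independently, with known probabilities $p_{ij}\ge p>0$. The receiver knows which packets have arrived, and there are no acknowledgments. Node $i$ discards a packet from $j$ with probability $1-p/p_{ij}$, so we may assume $p_{ij}=p$. Define
\[
m=1+(N-1)p\,,\qquad\rho=m^{1/4}\,,\qquad\beta=m^{-1/2}\,,\qquad r_n=\big\lceil7(n/\beta)^{1/3}\big\rceil\,.
\]
The number $m$ is the mean size of the neighborhood used by a node, including the node itself. The weights of the estimator are
\[
A_n(z)=\frac{(z-r_n)_+}{n-z+1}\quad\text{if }n\ge2r_n\,,\qquad A_n(z)=0\quad\text{otherwise}\,.
\]

The shared randomness selects the \emph{main mode} with probability $1-\beta$ and the \emph{reserve mode} with probability $\beta$. It also supplies an independent gamma variable $\lambda$ with shape $1/4$ and scale $1/2$. Let $y_j=u_j/\rho$. Using its private randomness, node $j$ broadcasts one bit $b_j$, with
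\[
\Pr(b_j=1\mid u_j,\lambda)=
\begin{cases}
1/\cosh^2y_j&\text{in the main mode}\,,\\
e^{-\lambda y_j^2}&\text{in the reserve mode}\,.
\end{cases}
\]
Suppose that node $i$ receives $n-1$ bits, of which $z_i$ are ones. It computes $x_i=u_i-h_i/\rho$, where
\begin{equation}\label{eq:onebit}
h_i=
\begin{cases}
A_n(z_i)\tanh y_i&\text{in the main mode}\,,\\[1mm]
\frac25\,\lambda y_ie^{-\lambda y_i^2}\,\binom{z_i}{2}\big/\binom{n-1}{2}&\text{in the reserve mode}\,,
\end{cases}
\end{equation}
and $h_i=0$ if $n\le2$. The main mode produces nearly all of the gain. By Theorem~\ref{thm:finite} it cannot give a uniform gain by itself, and the reserve mode covers its loss.

\section{Performance Analysis}\label{sec:perf}

We compare the estimator with the best linear shrinkage $cu$, where the scalar $c$ is chosen with knowledge of $d$. Its risk is $N\|d\|^2/(N+\|d\|^2)$.

\begin{theorem}\label{thm:onebit}
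In the setting of Section~\ref{sec:design}, for all $N\ge3$, $p\in(0,1]$ and $d\in\R^N$,
\[
R(d)<N\qquad\text{and}\qquad\frac{R(d)}N\le\frac{\|d\|^2}{N+\|d\|^2}+\frac{36}{\sqrt m}\,.
\]
\end{theorem}

Fix a set $\cS$ of $n$ nodes and write $r=r_n$. For $i\in\cS$, consider the mean square error of node $i$ given that it hears exactly the other nodes of $\cS$. Write the sum of these errors over $i\in\cS$ as $n+X_\cS$. By Stein's identity,
\[
\rho^2X_\cS=(1-\beta)\,T_{\rm main}+\beta\,T_{\rm res}\,,
\]
where $T_{\rm main}$ and $T_{\rm res}$ are the expectations of $\sum_{i\in\cS}(h_i^2-2\,\partial h_i/\partial y_i)$ in the two modes. The derivative is taken with $z_i$ and $\lambda$ fixed, as these are independent of $u_i$. Below, $Z$ denotes the sum $\sum_{j\in\cS}b_j$ of the bits of the main mode.

\begin{lemma}\label{lem:main}
If $n\ge2r$, then
\[
T_{\rm main}\le\frac2n\Pr(Z=r+1)-\E\,\Phi(Z)\,,\qquad\Phi(z)=\frac{(z-r-1)_+^2}{n-z+2}\,.
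\]
\end{lemma}

\begin{proof}
The term of node $i$ is $A_n(z_i)^2\tanh^2y_i-2A_n(z_i)/\cosh^2y_i$. Given $u$, the bit $b_i$ is independent of $z_i$ and has mean $1/\cosh^2y_i=1-\tanh^2y_i$. The term therefore has the same expectation as $(1-b_i)A_n(z_i)^2-2b_iA_n(z_i)$. Since $z_i=Z-b_i$,
\[
T_{\rm main}=\E\big[(n-Z)A_n(Z)^2-2ZA_n(Z-1)\big]\le\E\,\frac{(Z-r)_+^2-2Z(Z-r-1)_+}{n-Z+2}\,,
\]
where we used $k/(k+1)^2\le1/(k+2)$ with $k=n-Z$. The fraction vanishes for $Z\le r$, and it equals $1/(n-r+1)\le2/n$ for $Z=r+1$. For $Z\ge r+2$ we have $Z(Z-r-1)\ge(Z-r)^2$, because $r\ge2$. The fraction is then at most $-\Phi(Z)$.
\end{proof}

\begin{lemma}\label{lem:res}
If $n\ge3$, then $\displaystyle T_{\rm res}\le-\frac1{20n^2}\,\E\binom Z3<0$.
\end{lemma}

\begin{proof}
The factor $w_i=\binom{z_i}2/\binom{n-1}2$ lies in $[0,1]$. Using $w_i^2\le w_i$ and $e^{-2\lambda y_i^2}\le e^{-\lambda y_i^2}$, we get
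\[
h_i^2-2\frac{\partial h_i}{\partial y_i}\le\frac25\,w_i\,e^{-\lambda y_i^2}\Big(\frac{22}5\lambda^2y_i^2-2\lambda\Big)\,.
\]
The number $\binom{z_i}2$ is the sum of $b_jb_k$ over the pairs in $\cS\setminus\{i\}$. Average over the bits and sum over $i$. This gives
\[
\binom{n-1}2T_{\rm res}\le\frac25\sum_{\{i,j,k\}\subseteq\cS}\E\Big[e^{-\lambda s}\Big(\frac{22}5\lambda^2s-6\lambda\Big)\Big]\,,\qquad s=y_i^2+y_j^2+y_k^2\,.
\]
For fixed $s$, differentiation of $\E\,e^{-\lambda s}=(1+s/2)^{-1/4}$ yields
\[
\E[\lambda e^{-\lambda s}]=\tfrac18(1+s/2)^{-5/4}\,,\qquad s\,\E[\lambda^2e^{-\lambda s}]\le\tfrac5{32}(1+s/2)^{-5/4}\,.
\]
Given $u$, each triple thus contributes at most $-\frac1{40}(1+s/2)^{-5/4}$. Since $\cosh y\ge1+y^2/2$,
\[
(1+s/2)^{-5/4}\ge(\cosh y_i\cosh y_j\cosh y_k)^{-2}\,.
\]
The right-hand side is the probability, given $u$, that the three bits of the main mode are all one. Summing over the triples and using $\binom{n-1}2\le n^2/2$ proves the bound. It is negative because $\Pr(Z=n)>0$.
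\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onebit}]
We first bound $X_\cS$. Put $V_\cS=\sum_{j\in\cS}(1+d_j^2)\ge n$. Suppose that $n\ge2r$. From $\binom{r+1}3\ge r^3/8\ge343n/(8\beta)$ and Lemma~\ref{lem:res} we obtain $\beta T_{\rm res}\le-(2/n)\Pr(Z=r+1)$. Lemma~\ref{lem:main} then gives
\[
X_\cS\le-(1-\beta)\rho^{-2}\,\E\,\Phi(Z)<0\,.
\]
The function $\Phi$ is convex and nondecreasing on $(-\infty,n]$. Also $\E Z\ge n-V_\cS/\rho^2$, because $\tanh^2y\le y^2$. By Jensen's inequality,
\[
\rho^{-2}\,\E\,\Phi(Z)\ge\frac{(n-r-1-V_\cS/\rho^2)_+^2}{V_\cS+2\rho^2}\ge\frac{n^2}{V_\cS}-2\rho^2-2(r+1)-\frac{2n}{\rho^2}\,.
\]
The last step uses $(n-a)_+^2\ge n^2-2na$ and $V_\cS\ge n$. Since $n^2/V_\cS\le n$, it follows that
\begin{equation}\label{eq:set}
X_\cS\le-\frac{n^2}{V_\cS}+2\sqrt m+2(r_n+1)+\frac{3n}{\sqrt m}\,.
\end{equation}
If $n<2r$, the main mode makes no correction. Then $X_\cS<0$ for $n\ge3$ by Lemma~\ref{lem:res}, and $X_\cS=0$ for $n\le2$. The right-hand side of~\eqref{eq:set} is positive in this case, so~\eqref{eq:set} holds for every $\cS$.

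We now average over the packet losses. The probability that a node $i\in\cS$ hears exactly the other nodes of $\cS$ is $P_\cS=p^{|\cS|-1}(1-p)^{N-|\cS|}$, which does not depend on $i$. Hence
\[
R(d)-N=\sum_{\cS\ne\emptyset}P_\cS X_\cS\,.
\]
All terms are nonpositive, and the term of the whole network is negative. This proves $R(d)<N$.

Since $\sum_{\cS\ni j}P_\cS=1$ for every $j$, we have $\sum P_\cS|\cS|=N$ and $\sum P_\cS V_\cS=N+\|d\|^2$. The Cauchy--Schwarz inequality gives
\[
\sum_\cS P_\cS\frac{|\cS|^2}{V_\cS}\ge\frac{N^2}{N+\|d\|^2}\,.
\]
For the other terms of~\eqref{eq:set}, let $n-1$ be binomial with parameters $N-1$ and $p$. For any function $F$ we have $\sum P_\cS F(|\cS|)=N\,\E[F(n)/n]$. Moreover,
\[
\E\frac1n=\int_0^1(1-p+pz)^{N-1}dz=\frac{1-(1-p)^N}{Np}\le\frac2m\,.
\]
Using $r_n+1\le9n^{1/3}m^{1/6}$ and $\E\,n^{-2/3}\le(2/m)^{2/3}$, these terms add up to at most
\[
\frac N{\sqrt m}\big(4+18\cdot2^{2/3}+3\big)\le\frac{36N}{\sqrt m}\,.\qedhere
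\]
\end{proof}

We finally return to time-varying signals. Let $u(t)=d(t)+v(t)$, where $d(t)\in\R^N$ is any deterministic sequence. Assume that the noise, the packet losses and all shared and private random variables are drawn independently at each time, with the laws above. Put $x(0)=u(0)$. At time $t\ge1$, the nodes apply~\eqref{eq:onebit} to the innovations $u_i(t)-x_i(t-1)$, and node $i$ adds $x_i(t-1)$ to its result to obtain $x_i(t)$.

\begin{corollary}\label{cor:track}
Let $N\ge3$. For every signal and every $t\ge1$, this filter satisfies $\E\|x(t)-d(t)\|^2<N$. If $\|d(t)-d(t-1)\|\le\Delta\sqrt N$ for all $t$, then also
\[
\limsup_{t\to\infty}\frac1N\,\E\|x(t)-d(t)\|^2\le6\,\Delta^{2/3}+12\,m^{-1/4}\,.
\]
\end{corollary}

\begin{proof}
Given the past, the innovations follow the Gaussian model with mean $d(t)-x(t-1)$. The first claim follows from Theorem~\ref{thm:onebit}. Let $\zeta_t=(\E\|x(t)-d(t)\|^2/N)^{1/2}$ and $\psi(z)=z/(1+z)$. The second bound of the theorem, with the inequalities of Jensen and Minkowski, gives
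\[
\zeta_t^2\le\psi\big((\zeta_{t-1}+\Delta)^2\big)+36/\sqrt m\,.
\]
Let $\zeta=\limsup\zeta_t\le1$. Since $\psi$ is increasing and $1$-Lipschitz,
\[
\zeta^4/2\le\zeta^2-\psi(\zeta^2)\le2\zeta\Delta+\Delta^2+36/\sqrt m\,.
\]
If $\zeta\le\Delta$, then $\zeta^2\le\zeta^{2/3}\le\Delta^{2/3}$. Otherwise $\zeta^4\le6\zeta\Delta+72/\sqrt m$, so that $\zeta^3\le12\Delta$ or $\zeta^4\le144/\sqrt m$. The bound holds in each case.
\end{proof}

\begin{remark}
The filter does not know $\Delta$ and needs no stability constraint on its weights. The order $\Delta^{2/3}$ is that of a local moving average whose window is tuned to a known $\Delta$. The numerical constants have not been optimized, and the quantitative bounds of this section are informative only for large $m$. The strict improvement over the raw measurements holds for every $N\ge3$ and $p>0$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

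We studied when communication lowers the total estimation error of a WSN with independent measurements and no assumed relation among the signals. Finite protocols never give a uniform gain over admissible local filters. For a fixed number $N\ge3$ of Gaussian measurements, a triple logarithm of the inverse tolerated loss, or of the size of the measurements, is the number of broadcast bits that is necessary and sufficient. With a shared continuous random variable, one bit per node gives a uniform gain over a lossy single-hop network.

We have not determined whether the term $m^{-1/2}$ in Theorem~\ref{thm:onebit} can be improved, nor the second-order term in Theorem~\ref{thm:bits}. It is also open whether correlation among the measurement noises can take the place of shared randomness.

\end{document}
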